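# Search the Tree or Fill the Table: Tight Quantum Bounds for One Value of a Finite-horizon Markov Decision Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a time-dependent Markov Decision Process (MDP) with $S$ states, $A$ actions and horizon $H$. The optimal value of one start state can be estimated by quantum value iteration, which fills a table over all states, or by nested Grover search on the look-ahead tree. We ask whether the two savings can be combined, and prove that they cannot. This determines the exponent of the quantum query complexity at every constant horizon. Let $N_j=\min\{S,A^{j/2}\}$. (1) In the exact dynamics setting, constant accuracy costs $(N_{H-2}\sqrt S+N_{H-1})\sqrt A$ queries. (2) In the generative model setting, accuracy $\epsilon$ costs $N_{H-2}\sqrt A/\epsilon$ queries. Both bounds are tight up to logarithmic and $N_j^{o(1)}$ factors. In particular, one value is as hard as the whole table once $H\ge 2+2\log_A S$. The proof folds a search tree onto about the square root of its width, and uses sum-of-squares pseudo-expectations to show that its hardness survives. The same construction gives depth-$k$ circuits with $O(n)$ gates and quantum query complexity $n^{1-2^{-k}-o(1)}$ for every $k$. The case $k=2$ proves a conjecture of Bun, Kothari and Thaler up to a factor $n^{o(1)}$.

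## 1. Introduction

An agent that plans in an MDP is usually in one particular state, and needs the value of that state or a good action there. There are two classical ways to obtain it. Value iteration treats each state once per time step, however many trajectories lead to it. Sparse sampling (Kearns et al., 2002) explores the look-ahead tree, at a cost independent of $S$ but exponential in $H$.

Both methods have quantum versions. Following work on discounted MDPs by Wang et al. (2021), Luo et al. (2025) gave quantum value iteration algorithms for time-dependent, finite-horizon MDPs. At constant horizon, their **QVI-2** makes $\tilde O(S^{1.5}\sqrt A/\epsilon)$ queries to the transition probabilities, and their **QVI-3** makes $\tilde O(S\sqrt A/\epsilon)$ queries to a generative model. Ambainis et al. (2025) obtained the latter bound independently, and Doriguello (2026) improved its dependence on $H$. On the tree side, quantum multilevel Monte Carlo (Sun et al., 2026) and Grover search give a quadratic speedup for constant-depth game trees with chance nodes (Raat et al., 2026).

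Luo et al. also show that **QVI-3** is optimal at constant horizon. However, their lower bound concerns an output with an entry for each state, and that is the source of its factor $S$. For a single value, the usual reduction from unstructured search gives at most $\sqrt{SA}/\epsilon$. This leaves room for an algorithm that both searches across states and exploits merging trajectories. For dynamic programming over subsets, such hybrids do beat both of their ingredients (Ambainis et al., 2019).

This raises the question: *when only $V_0^*(s_0)$ is wanted, is there any choice of $S$, $A$ and $H$ for which a quantum algorithm beats both searching the tree and filling the table?* We answer it in both settings of Luo et al. Table 1 summarizes the bounds.

- In Section 3, we fold a search tree of degree $A$ and depth $\ell$ onto about $A^{\ell/2}$ states per layer, while keeping its quantum query complexity near $A^{\ell/2}$. This also determines the exponent for linear-size circuits of every constant depth. At depth two, the lower bound rises from $n^{0.555}$ (Childs et al., 2012) to the optimal $n^{3/4-o(1)}$.
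- In the exact dynamics setting (Section 4), we give matching exponents at every constant horizon and constant accuracy. The factor $S^{1.5}\sqrt A$ of **QVI-2** is needed for one value as soon as $S\le A^{(H-2)/2}$.
- In the generative model setting (Section 5), we give matching exponents in $S$, $A$ and $\epsilon$ at every constant horizon. For long horizons, the lower bound $S\sqrt AH^{1.5}/\epsilon$ of Luo et al. holds for one value, up to $S^{o(1)}$.

| Setting | Upper bound, all states | Upper bound, one state | Lower bound, one state |
|---|---|---|---|
| Exact dynamics, constant $H,\epsilon$ | $S^{1.5}\sqrt A$ | $(N_{H-2}\sqrt S+N_{H-1})\sqrt A$ | $(N_{H-2}^{1-o(1)}\sqrt S+N_{H-1}^{1-o(1)})\sqrt A$ [Theorem 4.2] |
| Generative, constant $H$ | $S\sqrt A/\epsilon$ | $N_{H-2}\sqrt A/\epsilon$ | $N_{H-2}^{1-o(1)}\sqrt A/\epsilon$ [Theorem 5.1] |
| Generative, $H\ge4+4\log_AS$ | $S\sqrt AH^{2.5}/\epsilon$ | $S\sqrt AH^{2.5}/\epsilon$ | $S^{1-o(1)}\sqrt AH^{1.5}/\epsilon$ [Theorem 5.2] |

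*Table 1. Quantum query complexities, with $N_j=\min\{S,A^{j/2}\}$. Upper bounds omit logarithmic factors. The bounds for all states are from Luo et al. (2025) and Doriguello (2026). The upper bounds for one state use known techniques. The lower bounds are our contribution.*

## 2. Preliminaries

**Notation.** We write $[n]=\{0,\dots,n-1\}$, and $|u|$ is the number of nonzero entries of $u$. Logarithms are natural unless a base is shown. A lower bound $N^{1-o(1)}$ means $c_\gamma N^{1-\gamma}$ for every $\gamma>0$, where $c_\gamma>0$ depends only on $\gamma$.

**MDP preliminaries.** An MDP has $S\ge2$ states and $A\ge2$ actions. For $h\in[H]$, it has transition distributions $P_{h|s,a}$ and rewards $r_h(s,a)\in[0,1]$. Its optimal values satisfy $V_H^*=0$ and
$$Q_h^*(s,a)=r_h(s,a)+P_{h|s,a}^{\mathrm T}V_{h+1}^*,\qquad V_h^*(s)=\max_aQ_h^*(s,a).$$
The *one-value problem* is to estimate $V_0^*(s_0)$ within $\epsilon$, with probability at least $2/3$, for a given state $s_0$.

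We use the two oracles of Luo et al., together with their inverses and controlled versions.

- In the *exact dynamics setting*, $O_{\mathcal{QM}}$ takes $(s,a,h,s')$ in superposition and returns $r_h(s,a)$ and $P_{h|s,a}(s')$ in binary. We assume these numbers are represented exactly.
- In the *generative model setting*, rewards are known. The oracle $\mathcal G$ maps $|s,a,h\rangle|0\rangle$ to $|s,a,h\rangle\sum_{s'}\sqrt{P_{h|s,a}(s')}\,|s'\rangle$, possibly with auxiliary states attached. Our lower bounds do not need auxiliary states.

**Quantum preliminaries.** Let $\mathsf Q(F)$ be the bounded-error quantum query complexity of a partial Boolean function $F$. For even $n$, the function $\mathrm{SEARCH}_n$ takes a string with exactly one 1 and reports which half contains it. Both $\mathrm{OR}_n$ and $\mathrm{SEARCH}_n$ have complexity $\Theta(\sqrt n)$, and $\mathrm{PARITY}_n$ has complexity $\Theta(n)$ (Beals et al., 2001; Ambainis, 2002). We use two further results.

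**Theorem 2.1 (Composition; Høyer et al., 2007; Reichardt, 2011; Kimmel, 2013).** *For partial Boolean functions $F$ and $G$, the block composition satisfies $\mathsf Q(F\circ G)=\Theta(\mathsf Q(F)\mathsf Q(G))$.*

**Theorem 2.2 (Fractional queries; Lee et al., 2011).** *If $F(y)$ can be computed with bounded error using $T$ controlled applications of $|j\rangle\mapsto e^{\pm \mathrm i\phi y_j}|j\rangle$, where $0<\phi\le\pi$, then $T=\Omega(\mathsf Q(F)/\phi)$.*

## 3. Hard Networks

All of our hard MDPs begin with a publicly known part, which we describe first.

**Definition 3.1 (Network).** A *network* of depth $\ell$ has layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_\ell$. For $h<\ell$, each state of $\mathcal S_h$ has a nonempty list of actions, and each action is a distribution on $\mathcal S_{h+1}$. For $z\in\mathbb R^{\mathcal S_\ell}$, let $\mathrm{val}(z)$ be the optimal expected terminal payoff from $s_0$. The *gap function* $F$ is the partial function on $\{0,1\}^{\mathcal S_\ell}$ that equals $1$ if $\mathrm{val}(z)=1$ and equals $0$ if $\mathrm{val}(z)\le1/4$.

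Let $\Gamma(S,A,\ell)$ be the largest $\mathsf Q(F)$ over networks of depth $\ell$ with at most $S$ states per layer and at most $A$ actions per state. It is at least $1$, and padding shows that it is nondecreasing in each argument. A tree gives $\Gamma=\Omega(\min\{\sqrt S,A^{\ell/2}\})$. Our main theorem removes the square root from $S$.

**Theorem 3.2 (Hard networks).** *Let $N=\min\{S,A^{\ell/2}\}$.*

1. *For fixed $\ell$ and large $N$, we have $\Gamma(S,A,\ell)\ge N\exp(-O(\sqrt{\log N\log\log N}))$.*
2. *For fixed $\ell$ and $c>0$, if $A^{\ell/2}\ge S^{1+c}$, then $\Gamma(S,A,\ell)=\Omega(S/\mathrm{polylog}\,S)$.*
3. *Uniformly in $S$, $A$ and $\ell$, we have $\Gamma(S,A,\ell)\ge N^{1-o(1)}$.*

The proof is in Appendix A.

### 3.1. Technical Overview

We build the network from the start state downward. Suppose that a layer holds $n$ bits and that the answer takes nearly $n$ queries to them. We then apply two steps.

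*Amplification* replaces each bit by an OR of about $A$ new bits. The new string $y$ has length about $nA$ and takes about $n\sqrt A$ queries. It is sparse, with only about $n$ ones.

*Compression* stores $y$ in a string $x$ of about $n\sqrt A$ symbols. Each index $j$ of $y$ is assigned a few positions of $x$. If $y_j=1$, these positions are forced to spell a Reed–Solomon codeword. An action guesses $j$ and the codeword, and the random transition checks one position. The code is small enough that the guess barely increases the number of actions.

The difficulty is to show that an algorithm gains nothing by querying $x$ instead of $y$. A lower bound for $y$ uses the algorithm's behavior on dense strings too. A dense $y$ has no faithful encoding, because $x$ is too short.

We replace the missing encoding by the pseudo-expectation that Grigoriev (2001), Schoenebeck (2008) and Tulsiani (2009) built for expanding systems of linear constraints. The acceptance and rejection probabilities of a quantum algorithm are sums of squares of low degree, a connection also used by Kaniewski et al. (2015). Their pseudo-expectations therefore lie in $[0,1]$.

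Our key observation is that these pseudo-expectations, *as functions of which constraints are switched on*, are again sums of squares of low degree. We show that amplification respects the same class of functions, so the two steps can be iterated.

Alternating amplification with compression of sparse inputs is the strategy of Bun and Thaler (2017) and Sherstov (2022) for approximate degree. Sherstov's work is the closest to ours. His constant-width DNFs already give depth-one networks of complexity $S^{1-\delta}$, with a smaller gap and with $A$ a large power of $S$ depending on $\delta$. Exact exponents require a compression step that is nearly lossless in states, actions and depth at once, which ours is. Unlike those works, our argument does not bound approximate degree.

### 3.2. Consequence for Linear-size Circuits

Bun et al. (2019) showed that depth-$k$ AND/OR circuits with $n$ inputs and $O(n)$ gates can be evaluated with $\tilde O(n^{1-2^{-k}})$ quantum queries. The lower bounds of Childs et al. (2012) are $n^{1-2^{-\Omega(k)}}$ in general and $\Omega(n^{0.555})$ for $k=2$. Bun et al. conjectured that some linear-size DNF needs $\Omega(n^{3/4})$ queries, and noted that this would give optimal bounds at all depths.

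**Theorem 3.3 (Linear-size circuits).** *For every fixed $k\ge2$, there are depth-$k$ AND/OR circuits with $n$ inputs and $O(n)$ gates whose quantum query complexity is $n^{1-2^{-k}-o(1)}$. For $k=2$ they are DNFs.*

## 4. Exact Dynamics Setting

We first record the quantum tree search algorithm **QTS**. It is the method of Sun et al. (2026) and Raat et al. (2026), specialized to MDPs. We include a proof for our oracles in Appendix B.1.

**Algorithm 1. QTS$(h,s,\eta)$, which estimates $V_h^*(s)$ within $\eta$**

1. If $h=H-1$, return $\max_ar_{H-1}(s,a)$.
2. Set $L=\lceil\log_2(8H/\eta)\rceil$ and $\eta_l=2^{-l}H$.
3. For an action $a$ and $1\le l\le L$, define a random variable $Y_l$ as follows. Draw $s'\sim P_{h|s,a}$. Let $X_0=0$, and let $X_i=\textbf{QTS}(h+1,s',\eta_i)$ for $i\ge1$. Compute $X_l$ and $X_{l-1}$, and let $Y_l$ be their difference clipped to $[-3\eta_l,3\eta_l]$.
4. Define the *score* of $a$ as $r_h(s,a)$ plus the sum of quantum estimates of $\mathbb EY_1,\dots,\mathbb EY_L$, each to accuracy $\eta/(8L)$.
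5. Binary search for the largest score over a grid of spacing $\eta/2$. Test each threshold by amplitude estimation on the score of a uniformly random action. Return the result clipped to $[0,H]$.

**Theorem 4.1 (Correctness and complexity of QTS).** *For constant $H$ and $0<\epsilon\le1/8$, $\textbf{QTS}(0,s_0,\epsilon)$ solves the one-value problem. It makes $\tilde O(A^{(H-1)/2}/\epsilon)$ calls to $\mathcal G$, to the rewards in line 4, and to the routine in line 1.*

With exact dynamics, a call to $\mathcal G$ costs $O(\sqrt S)$ queries, and line 1 costs $\tilde O(\sqrt A)$. Each of these two costs can be paid along the tree or across the table. The cheaper choice is optimal for each.

**Theorem 4.2 (One value with exact dynamics).** *Fix $H\ge2$ and $\epsilon\in(0,1/8]$. The one-value problem can be solved with*
$$\tilde O\big((N_{H-2}\sqrt S+N_{H-1})\sqrt A\big)$$
*queries to $O_{\mathcal{QM}}$, and it requires at least $(N_{H-2}^{1-o(1)}\sqrt S+N_{H-1}^{1-o(1)})\sqrt A$ queries. If $A^{(H-2)/2}\ge S^{1+c}$ for a fixed $c>0$, its complexity is $\tilde\Theta(S^{1.5}\sqrt A)$.*

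The proof is in Appendix B.2.

## 5. Generative Model Setting

### 5.1. Constant Horizon

With a generative model, we also obtain the dependence on $\epsilon$. The proofs for this section are in Appendix C.

**Theorem 5.1 (One value with a generative model).** *Let $H\ge2$ and $0<\epsilon\le1/8$. The one-value problem requires at least*
$$\min\{S,A^{(H-2)/2}\}^{1-o(1)}\cdot\frac{\sqrt A}{\epsilon}$$
*queries to $\mathcal G$. For constant $H$, it can be solved with $\tilde O(\min\{S,A^{(H-2)/2}\}\sqrt A/\epsilon)$ queries. If moreover $A^{(H-2)/2}\ge S^{1+c}$ for a fixed $c>0$, its complexity is $\tilde\Theta(S\sqrt A/\epsilon)$.*

The lower bound holds even when the transitions are known at all time steps but one. At constant $H\ge3$, it also holds for finding an action $a$ with $Q_0^*(s_0,a)\ge V_0^*(s_0)-\epsilon$.

For comparison, the classical complexity at constant horizon is $\tilde\Theta(\min\{S,A^{H-2}\}A/\epsilon^2)$. A classical planner therefore benefits from merging trajectories as soon as $S<A^{H-2}$. A quantum planner gains no polynomial factor from them until $S$ falls below the square root of that number.

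For example, take $A=S$ and constant $\epsilon$. At horizons $2$, $3$ and $4$, the classical exponents of $S$ are $1$, $2$ and $2$. The quantum exponents are $1/2$, $1$ and $3/2$.

### 5.2. Long Horizon

Part 3 of Theorem 3.2 applies even with two actions. Placing a long chain behind each terminal state then recovers the horizon factor in the lower bound of Luo et al.

**Theorem 5.2 (Lower bound for long horizons).** *Let $S\ge3$, $H\ge4+4\log_AS$ and $0<\epsilon\le1/8$. The one-value problem requires at least $S^{1-o(1)}\sqrt AH^{1.5}/\epsilon$ queries to $\mathcal G$.*

## 6. Conclusion

At every constant horizon, tree search and tabulation account for the whole polynomial quantum speedup for one value of an MDP. The loop over states in quantum value iteration remains necessary when the output is a single number, provided $H\ge2+2\log_AS$.

Three gaps remain. We do not know whether the loss in part 1 of Theorem 3.2 can always be made polylogarithmic. Theorem 4.2 does not determine the dependence on $\epsilon$. For long horizons, a factor $H$ separates Theorem 5.2 from the upper bound of Doriguello (2026).

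## A. Hard Networks

A *unit polynomial* of degree $d$ is a polynomial $\psi$ of degree at most $d$, with coefficients in a finite-dimensional Hilbert space, such that $\|\psi(z)\|=1$ for **every** $z\in\{0,1\}^n$. A *test* of degree $d$ is a function $p(z)=\|\Pi\psi(z)\|^2$, where $\psi$ is such a polynomial and $\Pi$ is a fixed orthogonal projector. Tests take values in $[0,1]$.

The acceptance probability of a $d$-query algorithm is a test of degree $d$ (Beals et al., 2001). This includes algorithms for partial functions, since they can be run on any string.

### A.1. Amplification

The next proof purifies a random input, as in Zhandry (2019), and truncates a series, as in Cleve et al. (2009).

**Lemma A.1.** *Let $1\le D\le n$, $\beta>0$ and $d\le D^2/(30\beta n)$. Given $z\in\{0,1\}^n$, let $y\in\{0,1\}^{n\times M}$ have independent entries with $\Pr[y_{si}=1]=z_s\sin^2\beta$. For every test $p$ of degree $d$ in $y$, there is a test $p'$ of degree $D$ in $z$ such that, for all $z$,*
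$$\big|p'(z)-\mathbb E[p(y)\mid z]\big|\le6\cdot2^{-D}.$$

**Proof.** Write $p=\|\Pi\psi\|^2$, with $\psi(y)=\sum_{|U|\le d}\psi_U\prod_{(s,i)\in U}y_{si}$. Introduce one qubit for each pair $(s,i)$. For $z\in\mathbb R^n$, let $Y_{si}(z)$ project that qubit onto $\sin(\beta z_s)|0\rangle+\cos(\beta z_s)|1\rangle$. Define
$$\Phi(z)=\sum_U\psi_U\otimes\prod_{(s,i)\in U}Y_{si}(z)\,|0\cdots0\rangle .$$
These projectors commute. Measuring them in the state $|0\cdots0\rangle$ gives independent bits with means $\sin^2(\beta z_s)$. Expanding in their joint eigenbasis gives $\|\Phi(z)\|=1$ for all real $z$. It also gives $\|\Pi\Phi(z)\|^2=\mathbb E[p(y)\mid z]$ for Boolean $z$.

Let $\varphi$ be the Taylor polynomial of $\Phi$ at $0$ of total degree $D$. For Boolean $z$, the function $\theta\mapsto\Phi(\theta z)$ is a trigonometric polynomial of degree at most $d$ in $2\beta\theta$, and it has norm $1$. Bernstein's inequality, applied to its inner product with each unit vector, bounds its $k$-th derivative in norm by $(2\beta d)^k$. Since $2e\beta d/D<1$, Taylor's theorem gives
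$$\|\varphi(z)-\Phi(z)\|\le\frac{(2\beta d)^{D+1}}{(D+1)!}\le\Big(\frac{2e\beta d}{D}\Big)^D=:\xi .$$

It remains to restore exact normalization. The real polynomial $g=1-\|\varphi\|^2$ has degree at most $2D$, and $|g|\le3\xi$ on the cube. Expand it as $g=\sum_U\hat g(U)\chi_U$ in the $\pm1$-valued characters.

Split each $U$ with $|U|\le2D$ into disjoint sets $U'$ and $U''$ of size at most $D$. There are at most $(en/D)^D$ sets of size at most $D$, so there are at most $(en/D)^{2D}$ sets $U$. By Cauchy–Schwarz and Parseval,
$$\Lambda:=\sum_U|\hat g(U)|\le3\xi\Big(\frac{en}{D}\Big)^D=3\Big(\frac{2e^2\beta dn}{D^2}\Big)^D\le3\cdot2^{-D}.$$
Moreover,
$$g+\Lambda=\sum_U\frac{|\hat g(U)|}{2}\big(\chi_{U'}+\operatorname{sgn}(\hat g(U))\,\chi_{U''}\big)^2 .$$
This is a sum of squares of polynomials of degree at most $D$. Append these polynomials to $\varphi$ as new coordinates, and divide by $\sqrt{1+\Lambda}$. The result is a unit polynomial of degree $D$.

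Hence $p'=\|\Pi\varphi\|^2/(1+\Lambda)$ is a test of degree $D$. Its error is at most $3\xi+\Lambda\le6\cdot2^{-D}$. ∎

### A.2. Compression

Let $q$ be a prime, and let $t<q$ be a positive multiple of $4$. Let $C\subseteq\mathbb F_q^{\mathbb F_q}$ be the Reed–Solomon code of polynomials of degree less than $t$. It has $q^t$ words. Any $t$ coordinates of a random codeword are uniform, so every nonzero word of $C^\perp$ has weight at least $t+1$.

Let $\Omega=\mathbb F_q\times[w]$ be a set of *positions*. Each $j\in[m]$ receives a map $f_j:\mathbb F_q\to[w]$. For $x\in\mathbb F_q^\Omega$, let $x|_j$ be the word $\alpha\mapsto x(\alpha,f_j(\alpha))$.

For $\lambda\in(C^\perp)^m$, let $|\lambda|$ count the indices $j$ with $\lambda_j\ne0$. Define $\partial\lambda\in\mathbb F_q^\Omega$ by
$$(\partial\lambda)(\alpha,v)=\sum_{j:\,f_j(\alpha)=v}\lambda_j(\alpha).$$
Thus $\partial\lambda\cdot x=\sum_j\lambda_j\cdot x|_j$.

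**Lemma A.2 (Expansion).** *If $w\ge3qR(3m)^{4/t}$, the maps $f_j$ can be chosen so that*
$$|\lambda|\le R\quad\Longrightarrow\quad|\partial\lambda|\ge|\lambda|.\tag{1}$$

**Proof.** Choose all values $f_j(\alpha)$ independently and uniformly. Fix a set of $k\le R$ indices, and reveal their $qk$ positions in turn. Each position repeats an earlier one with conditional probability at most $R/w$. The probability of at least $tk/4$ repeats is therefore at most
$$\binom{qk}{tk/4}\Big(\frac Rw\Big)^{tk/4}\le\Big(\frac{eqR}{w}\Big)^{tk/4}\le(3m)^{-k}.$$
The sum over all nonempty sets is at most $\sum_{k\ge1}3^{-k}<1$. Fix maps for which none of these events occurs.

Now let $|\lambda|=k$, with $1\le k\le R$. Among the pairs $(j,\alpha)$ with $\lambda_j\ne0$, at most $tk/2$ share their position with another such pair. At least $(t+1)k$ pairs have $\lambda_j(\alpha)\ne0$. Hence $|\partial\lambda|\ge(t+1)k-tk/2\ge k$. ∎

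We encode $y\in\{0,1\}^m$ as follows. Draw $x$ uniformly from the subspace
$$\{x\in\mathbb F_q^\Omega:\ x|_j\in C\text{ whenever }y_j=1\}.$$
Then let $z\in\{0,1\}^{\Omega\times\mathbb F_q}$ be its indicator string, given by $z(\alpha,v,\sigma)=\mathbf 1[x(\alpha,v)=\sigma]$.

**Lemma A.3 (Compression).** *Assume (1), and let $4d\le R$.*

*(a) For every test $p$ of degree $d$ in $z$, there is a test $p'$ of degree $2d$ in $y$ such that $p'(y)=\mathbb E[p(z)\mid y]$ whenever $|y|\le R$.*

*(b) Suppose $|y|<R$ and $y_j=0$. The probability that $x|_j$ agrees with some codeword in at least $\kappa q$ coordinates is at most $q^t2^qq^{-\kappa q}$.*

**Proof.** For $u\in\mathbb F_q^\Omega$, put $\chi_u(x)=\exp(2\pi\mathrm i\,u\cdot x/q)$. Since $x$ is uniform on a subspace,
$$\mathbb E[\chi_u(x)\mid y]=\mathbf 1\big[u=\partial\lambda\text{ for some }\lambda\text{ supported on }\{j:y_j=1\}\big].\tag{2}$$

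*Part (a).* Let $|u|\le2d$. A *derivation* of $u$ is a $\lambda$ with $|\lambda|\le R$ and $\partial\lambda=u$. By (1), any derivation has $|\lambda|\le2d$. Two derivations of $u$ differ in at most $4d\le R$ indices, so (1) also shows that a derivation is unique.

For **every** $y\in\{0,1\}^m$, define the pseudo-expectation
$$L_y(u)=\begin{cases}\prod_{j:\lambda_j\ne0}y_j&\text{if }u\text{ has the derivation }\lambda,\\0&\text{if }u\text{ has no derivation.}\end{cases}$$
We have $L_y(0)=1$. If $|y|\le R$, then $L_y(u)$ equals the true expectation (2).

We now realize $L_y$ by vectors that have low degree in $y$. For $u$ and $u'$ of weight at most $d$, write $u\sim u'$ if $u'-u$ has a derivation. This is an equivalence relation, because a sum of two derivations involves at most $4d\le R$ indices.

Fix a representative $u_0$ of each class $[u]$, and let $\lambda^u$ be the derivation of $u-u_0$. If $u\sim u'$, then $\lambda^{u'}-\lambda^u$ involves at most $R$ indices, so it is the derivation of $u'-u$. Using orthonormal bases indexed by the classes and by $C^\perp$, set
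$$v_u(y)=|[u]\rangle\otimes\bigotimes_{j\in[m]}\Big(y_j|0\rangle+(1-y_j)|\lambda^u_j\rangle\Big).$$
A factor with $\lambda_j^u=0$ is constant. Hence $v_u$ has degree at most $2d$.

For Boolean $y$, the $j$-th factors of $v_u$ and $v_{u'}$ have inner product $1$ if $\lambda_j^u=\lambda_j^{u'}$, and inner product $y_j$ otherwise. Therefore
$$\langle v_u(y),v_{u'}(y)\rangle=L_y(u'-u).$$

Let $p=\|\Pi\psi\|^2$. Each monomial of $\psi$ depends on at most $d$ positions of $x$, so $\psi=\sum_{|u|\le d}\psi_u\chi_u(x)$. Define
$$\psi'(y)=\sum_{|u|\le d}\psi_u\otimes v_u(y).$$
For any projector $\Pi'$ on the first tensor factor,
$$\|\Pi'\psi'(y)\|^2=\sum_{u,u'}\langle\Pi'\psi_u,\Pi'\psi_{u'}\rangle\,L_y(u'-u).\tag{3}$$
The right side is the Fourier expansion of $\|\Pi'\psi\|^2$ as a function of $x$, with each character $\chi_u$ replaced by $L_y(u)$.

The function $\|\psi\|^2$ equals $1$ for all $x\in\mathbb F_q^\Omega$. Taking $\Pi'=I$ in (3) thus gives $\|\psi'(y)\|=1$ for all Boolean $y$, including dense ones. So $p'=\|\Pi\psi'\|^2$ is a test of degree $2d$. Taking $\Pi'=\Pi$ gives $p'(y)=\mathbb E[p(z)\mid y]$ for $|y|\le R$.

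*Part (b).* Let $\lambda\ne0$ be supported on $\{j\}$. Suppose that $\partial\lambda=\partial\lambda'$ for some $\lambda'$ supported on the ones of $y$. Then $\lambda-\lambda'$ is nonzero, involves at most $R$ indices, and lies in the kernel of $\partial$. This contradicts (1).

By (2), every nontrivial character of $\mathbb F_q^{\mathbb F_q}/C$ therefore has mean zero at $x|_j$. So the coset $x|_j+C$ is uniform. The best agreement with a codeword depends only on this coset, and hence is distributed as it is for a uniform word. A union bound over codewords and sets of agreeing coordinates gives the claim. ∎

### A.3. The Construction

Fix $\ell\ge1$, and let $N$ be sufficiently large. Choose a prime $q\in[\log N,2\log N]$ and a positive multiple $t$ of $4$ with $t\le\log N/\log\log N$. Put
$$W=16q^3(3N^2)^{4/t}.$$

**Proposition A.4.** *Let $B_1,\dots,B_\ell\ge W^2$ be integers, let $D_h=B_1\cdots B_h$ with $D_0=1$, and suppose $W^2D_\ell\le N$. There is a network of depth $\ell$ such that:*

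- *$|\mathcal S_h|\le WD_h$ for every $h$;*
- *each state of $\mathcal S_{h-1}$ has at most $W^3B_h^2q^t$ actions;*
- *the gap function satisfies $\mathsf Q(F)>D_\ell$.*

**Proof.** *The network.* Suppose that $\mathcal S_{h-1}$ has been built. Set
$$\beta_h=\frac1{60WB_h},\qquad M_h=\Big\lceil\frac{q^2}{\sin^2\beta_h}\Big\rceil,\qquad R_h=4D_h .$$
For large $N$, we have $M_h\le4000q^2W^2B_h^2\le W^3B_h^2$. The index set $\mathcal S_{h-1}\times[M_h]$ therefore has size $m\le W^4D_{h-1}B_h^2\le N^2$.

Apply Lemma A.2 to this index set, with $R=R_h$ and $w=\lceil3qR_h(3N^2)^{4/t}\rceil$. Let $\mathcal S_h=\Omega\times\mathbb F_q$. Then $D_h\le|\mathcal S_h|=q^2w\le WD_h$.

A state $s\in\mathcal S_{h-1}$ has one action for each pair $(i,c)\in[M_h]\times C$. This action draws a uniform $\alpha\in\mathbb F_q$ and moves to the state $(\alpha,f_{(s,i)}(\alpha),c(\alpha))$.

*The inputs.* Given a bit $b$, generate a random *run*
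$$z^0=b\ \to\ y^1\ \to\ z^1\ \to\ \cdots\ \to\ y^\ell\ \to\ z^\ell .$$
Here $y^h$ is drawn from $z^{h-1}$ as in Lemma A.1, with parameters $\beta_h$ and $M_h$. The string $z^h\in\{0,1\}^{\mathcal S_h}$ is the encoding of $y^h$, and $x^h$ is its underlying string over $\mathbb F_q$. Call the run *good* if, for every $h$:

1. each $s$ with $z^{h-1}_s=1$ has some $y^h_{si}=1$;
2. $|y^h|<R_h$;
3. whenever $y_j^h=0$, the word $x^h|_j$ agrees with every codeword in fewer than $q/(4\ell)$ coordinates.

Condition 1 fails with probability at most $Ne^{-q^2}$. Since $\mathbb E|y^h|\le2q^2WD_{h-1}$, Markov's inequality shows that condition 2 fails with probability at most $q^2/(2W)$. Given condition 2, Lemma A.3(b) shows that condition 3 fails with probability at most
$$N^2q^t2^qq^{-q/(4\ell)}\le N^{6-\log\log N/(4\ell)}.$$
Thus a run is good with probability $1-o(1)$, for either value of $b$.

*The gap.* Consider a good run, and let $V_h$ be the optimal values in the network for the terminal payoff $z^\ell$. If $z_s^{h-1}=1$, condition 1 gives an action at $s$ whose successors all have $z^h=1$. If $z_s^{h-1}=0$, then $y_{si}^h=0$ for all $i$. By condition 3, every action at $s$ then reaches $\{z^h=1\}$ with probability at most $1/(4\ell)$. Backward induction gives
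$$z^h\le V_h\le\min\Big\{1,\ z^h+\frac{\ell-h}{4\ell}\Big\}.$$
In particular, $F(z^\ell)=b$.

*Hardness.* The *advantage* of a test is the absolute difference between its expectations under $b=1$ and $b=0$. We prove by induction on $h\ge1$ that tests of degree $2D_h$ in $y^h$, and tests of degree $D_h$ in $z^h$, all have advantage $o(1)$.

Let $p$ be a test of degree $2B_1$ in $y^1$. Its expectation under independent Bernoulli$(\tau)$ bits is a polynomial in $\tau$ of degree at most $4B_1$, which maps $[0,1]$ into $[0,1]$. By Markov's inequality for polynomials, its derivative on $[0,1]$ is at most $16B_1^2$ in absolute value. The advantage is therefore at most $16B_1^2\beta_1^2=o(1)$.

To pass from $y^h$ to $z^h$, apply Lemma A.3(a) with $d=D_h$. The advantages of the two tests differ by at most the sum over $b$ of $\Pr[|y^h|>R_h\mid b]$, which is $o(1)$.

To pass from $z^{h-1}$ to $y^h$ for $h\ge2$, apply Lemma A.1 with $D=D_{h-1}$, $n=|\mathcal S_{h-1}|$ and $d=2D_h$. Its hypothesis holds because
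$$\frac{D_{h-1}^2}{30\beta_h|\mathcal S_{h-1}|}\ge\frac{D_{h-1}}{30\beta_hW}=2D_h .$$
The advantages differ by at most $12\cdot2^{-D_{h-1}}=o(1)$. This completes the induction.

An algorithm with at most $D_\ell$ queries that outputs $b$ with probability $2/3$ on all good runs would give a test of degree $D_\ell$ with advantage $1/3-o(1)$. This is impossible. So $\mathsf Q(F)>D_\ell$, and the same holds for the restriction $F^\circ$ of $F$ to the strings $z^\ell$ of good runs. ∎

### A.4. Hard Networks (Proof of Theorem 3.2)

**Proof.** Since $\Gamma\ge1$, we may assume that $N$ is large.

*Part 1.* Take $t=4\lceil\sqrt{\log N/\log\log N}\rceil$. Then both $W$ and $q^t$ are $\exp(O(\sqrt{\log N\log\log N}))$. Apply Proposition A.4 with every $B_h$ equal to $\lfloor N^{1/\ell}/(W^2q^t)\rfloor$. The network has at most $N\le S$ states per layer and at most $N^{2/\ell}\le A$ actions per state. Its complexity exceeds $N/(2W^2q^t)^\ell$.

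*Part 2.* Here $N=S$, and we may assume $c\le1$. Let $t$ be the largest multiple of $4$ with $q^t\le S^{c/\ell}$. Then $t=\Theta(\log S/\log\log S)$, so $W$ is polylogarithmic in $S$. Take every $B_h$ equal to $\lfloor S^{1/\ell}/W^2\rfloor$. There are at most $S$ states per layer and at most $S^{(2+c)/\ell}\le A$ actions per state. The complexity exceeds $S/(2W^2)^\ell$.

*Part 3.* Fix $\gamma\in(0,1)$ and put $k=\lceil4/\gamma\rceil$. Let $g$ be the largest integer with $A^{g(k+2)/2}\le N$.

If $g<k$, then $N<A^{k(k+2)/2}$. Replacing $\ell$ by $\min\{\ell,k(k+2)\}$ leaves $N$ unchanged, so part 1 applies.

If $g\ge k$, apply part 1 with depth $k$, with $A^g$ actions, and with $\lfloor A^{gk/2}\rfloor$ states per layer. Replace each choice among $A^g$ actions by $g$ successive choices among $A$ actions, recording the partial choice in the state. The gap function is unchanged. The new network has depth $gk\le\ell$ and at most $A^{gk/2+g}\le S$ states per layer. Its complexity is at least $(A^{gk/2})^{1-o(1)}$. By maximality of $g$,
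$$A^{gk/2}\ge N^{gk/((g+1)(k+2))}\ge N^{1-3/k}\ge N^{1-3\gamma/4}.$$
This proves the claim. ∎

### A.5. Linear-size Circuits (Proof of Theorem 3.3)

**Proof.** Put $\ell=k-1$ and $N=n$, and choose $t$ as in part 1 above. Let $X=n/(W^4q^t)=n^{1-o(1)}$. Apply Proposition A.4 with $B_h=\lfloor X^{2^{-h}}\rfloor$. Then $D_{h-1}B_h^2\le X$, so each layer has at most $W^4q^tX=n$ state-action pairs.

Introduce $K=\lfloor n/|\mathcal S_\ell|\rfloor$ input bits $g^\ell_{s,a}$ for each $s\in\mathcal S_\ell$, and interpret $z_s^\ell$ as their OR.

For $s\in\mathcal S_{h-1}$ and an action $a=(i,c)$, consider the states $s'=(\alpha,f_{(s,i)}(\alpha),\sigma)$ with $\alpha\in\mathbb F_q$ and $\sigma\ne c(\alpha)$. Let $g^{h-1}_{s,a}$ be the NOR of $g^h_{s',a'}$ over all these $s'$ and all $a'$. The output gate is $\bigvee_ag^0_{s_0,a}$.

Suppose that $z^\ell$ comes from a good run, and that $z^h_{s'}=\bigvee_{a'}g^h_{s',a'}$ for all $s'\in\mathcal S_h$. Then $g^{h-1}_{s,(i,c)}=1$ exactly when $x^h|_{(s,i)}=c$. Conditions 1 and 3 give $z_s^{h-1}=\bigvee_ag^{h-1}_{s,a}$. By induction, the circuit extends the partial function $F^\circ\circ\mathrm{OR}_K$.

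The circuit is layered, has depth $k$, and has at most $\ell n+1$ gates. De Morgan's laws turn it into an AND/OR circuit on literals with the same depth and size. For $k=2$, this is a DNF. By Theorem 2.1, its complexity is
$$\Omega(D_\ell\sqrt K)=\Omega\big(\sqrt{nD_\ell/W}\big)=n^{1-2^{-k}-o(1)}.$$
The matching upper bound is Theorem 3 of Bun et al. (2019). ∎

## B. Exact Dynamics Setting

### B.1. Correctness and Complexity of QTS (Proof of Theorem 4.1)

**Proof.** Constants may depend on $H$. All accuracies in the recursion lie in $[\epsilon/16^H,H]$. Let $\zeta=c(\epsilon/A)^2$ for a small constant $c>0$. We show by backward induction that every call is accurate with probability at least $1-\zeta$. Measurements inside subroutines are deferred, so that the subroutines can be run coherently.

If both recursive calls in line 3 are accurate, then $|X_l-X_{l-1}|\le3\eta_l$. Clipping therefore changes the mean by at most $2H\zeta$. Telescoping gives
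$$\Big|\sum_{l=1}^L\mathbb EY_l-P_{h|s,a}^{\mathrm T}V_{h+1}^*\Big|\le\frac\eta8+(2L+1)H\zeta\le\frac\eta4 .$$
Quantum mean estimation (Montanaro, 2015) finds $\mathbb EY_l$ within $\eta/(8L)$, with failure probability $\zeta/L$, using $\tilde O(\eta_l/\eta)$ evaluations of $Y_l$. So a score is within $\eta/2$ of $Q_h^*(s,a)$ with probability at least $1-\zeta$.

Let $Z$ be the score of a uniformly random action. If $v\le V_h^*(s)-\eta/2$, then $\Pr[Z\ge v]\ge1/(2A)$. If $v>V_h^*(s)+\eta/2$, then $\Pr[Z\ge v]\le\zeta\le1/(8A)$. Amplitude estimation (Brassard et al., 2002) accepts in the first case and rejects in the second, using $\tilde O(\sqrt A)$ scores.

We amplify these tests so that the whole binary search fails with probability at most $\zeta$. It ends with an accepted grid point $v$ such that $v+\eta/2$ is rejected. Hence $|v-V_h^*(s)|\le\eta$.

For the cost, suppose that a call at time $h+1$ with accuracy $\eta'$ costs at most $K_{h+1}/\eta'$, where $K_{H-1}=H$. One evaluation of $Y_l$ then costs $O(K_{h+1}/\eta_l)$, and one score costs $\tilde O(K_{h+1}/\eta)$. Thus $K_h=\tilde O(\sqrt AK_{h+1})$, which gives $K_0=\tilde O(A^{(H-1)/2})$. ∎

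### B.2. One Value with Exact Dynamics (Proof of Theorem 4.2)

**Proof.** *Upper bound.* If $S\le A^{(H-2)/2}$, use **QVI-2**. Otherwise use **QTS**. As in Luo et al., $O(1)$ queries prepare
$$S^{-1/2}\sum_{s'}|s'\rangle\Big(\sqrt{P_{h|s,a}(s')}\,|0\rangle+\sqrt{1-P_{h|s,a}(s')}\,|1\rangle\Big).$$
The component flagged $0$ has the known norm $S^{-1/2}$. Exact amplitude amplification (Brassard et al., 2002) therefore implements $\mathcal G$ with $O(\sqrt S)$ queries. All calls to $\mathcal G$ together cost $\tilde O(A^{(H-1)/2}\sqrt S)=\tilde O(N_{H-2}\sqrt{SA})$.

Line 1 costs $\tilde O(\sqrt A)$ by maximum finding (Dürr and Høyer, 1996). We either run it at each call or tabulate it beforehand for all states. The cheaper option costs $\tilde O(N_{H-1}\sqrt A)$.

*Lower bound.* A network of depth $\ell$ can serve as the first $\ell$ steps of an MDP, with zero rewards. The layers reuse the same state names, and missing actions duplicate existing ones.

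First take a network of depth $H-2$. At time $H-2$, let each action move deterministically to an unknown one of $S'=2\lfloor S/2\rfloor$ states. At time $H-1$, pay reward $1$ in one half of these states and $0$ elsewhere. The unknown transition probabilities form an input to $F\circ\mathrm{OR}_A\circ\mathrm{SEARCH}_{S'}$, and $O(1)$ queries to this input implement $O_{\mathcal{QM}}$.

The value $V_0^*(s_0)$ is $1$ or at most $1/4$, according to the value of that function. By Theorem 2.1, the problem requires $\Omega(\Gamma(S,A,H-2)\sqrt{SA})$ queries.

Next take a network of depth $H-1$, and let the rewards $r_{H-1}(s,a)$ be unknown bits. This embeds $F\circ\mathrm{OR}_A$, so the problem also requires $\Omega(\Gamma(S,A,H-1)\sqrt A)$ queries. Theorem 3.2 now gives both lower bounds in the statement. ∎

## C. Generative Model Setting

Throughout, we use that $\mathrm{val}(a\mathbf 1+bz)=a+b\,\mathrm{val}(z)$ for $b\ge0$.

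### C.1. Constant Horizon (Proof of Theorem 5.1)

**Proof.** For the upper bound, use the cheaper of **QTS** and quantum value iteration (Luo et al., 2025; Doriguello, 2026).

For the lower bound, begin with a network of depth $H-2$. At time $H-2$, action $a$ in state $s$ moves to state $1$ with probability $1/2+3\epsilon y_{sa}$, and otherwise to state $0$. The bits $y_{sa}$ are unknown. The only nonzero reward is $r_{H-1}(1,\cdot)=1$. With $z_s=\bigvee_ay_{sa}$, we have
$$V_0^*(s_0)=\tfrac12+3\epsilon\,\mathrm{val}(z).$$
The two cases of the gap function differ in value by at least $9\epsilon/4>2\epsilon$. So an $\epsilon$-estimate computes $F\circ\mathrm{OR}_A$.

At time $H-2$, let $\mathcal G$ rotate the plane spanned by $|0\rangle$ and $|1\rangle$ through the angle $\pi/4+\phi y_{sa}$, where $\phi=\frac12\arcsin(6\epsilon)=O(\epsilon)$. In the common eigenbasis of these rotations, the dependence on $y$ consists of the phases $e^{\pm\mathrm i\phi y_{sa}}$. So a call to $\mathcal G$ or its inverse costs two fractional queries.

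Theorems 2.1 and 2.2 give the lower bound $\Omega(\Gamma(S,A,H-2)\sqrt A/\epsilon)$. Theorem 3.2 completes the proof. ∎

**Finding an action.** Use a network with $S-1$ states per layer and $A-1$ actions. Add an action at $s_0$ that follows a separate path of known value $1/2+15\epsilon/8$. If $F=1$, this action is worse than the best one by $9\epsilon/8$. If $F=0$, it beats all others by at least $9\epsilon/8$. An $\epsilon$-optimal action therefore determines $F$.

**Classical complexity.** Run Algorithm 1 with empirical means and a scan over all actions. Level $l$ uses $\tilde O(\eta_l^2/\eta^2)$ samples of $Y_l$, so the same induction gives cost $\tilde O(A^{H-1}/\epsilon^2)$. Value iteration gives $\tilde O(SA/\epsilon^2)$ (Li et al., 2020).

For the lower bound, use the MDP above with a tree as its network. It has $n=\min\{S,A^{H-2}\}A$ unknown bits. Under $y=0$, an algorithm with $T$ samples examines some bit at most $T/n$ times in expectation. Setting that bit to $1$ changes the value by $3\epsilon$, while the Kullback–Leibler divergence between the two transcripts is $O(\epsilon^2T/n)$. Hence $T=\Omega(n/\epsilon^2)$.

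### C.2. Long Horizon (Proof of Theorem 5.2)

**Proof.** Put $\ell=\lfloor H/2\rfloor$, $k=\lfloor H/4\rfloor$ and $J=H-\ell-k\ge H/4$. Since $A^{\ell/2}\ge S$, Theorem 3.2 gives a network of depth $\ell$ with at most $\lfloor(S-1)/2\rfloor$ states per layer and $\mathsf Q(F)\ge S^{1-o(1)}$.

After time $\ell$, the MDP has states $(s,b)\in\mathcal S_\ell\times\{0,1\}$ and one absorbing state with no reward. We identify $s\in\mathcal S_\ell$ with $(s,0)$. Use $A'=2\lfloor A/2\rfloor$ actions, half with label $0$ and half with label $1$. For each $s$ and each of the next $k$ steps, one unknown action is marked.

Let $p=1-1/H$ and $\delta=16\epsilon/H$. An action with label $c$ moves $(s,b)$ to $(s,b\oplus c)$ with probability $p$ if it is marked, and with probability $p-\delta$ if it is not. The remaining probability goes to the absorbing state. During the last $J$ steps, the state does not change, and only the states $(s,1)$ earn reward, at rate $1$ per step.

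If the marked labels for $s$ have odd parity, the best policy always takes the marked action, and $V_\ell^*(s,0)=p^kJ$. Otherwise it takes exactly one unmarked action, and $V_\ell^*(s,0)=p^{k-1}(p-\delta)J$. The difference is
$$p^{k-1}\delta J\ge\frac34\cdot\frac{16\epsilon}{H}\cdot\frac H4=3\epsilon .$$
As before, an $\epsilon$-estimate of $V_0^*(s_0)$ computes $F\circ\mathrm{PARITY}_k\circ\mathrm{SEARCH}_{A'}$. By Theorem 2.1, this function has complexity $\Omega(\mathsf Q(F)H\sqrt A)$.

Implement each unknown transition by a rotation followed by a known relabeling of states. Marking an action changes its rotation angle by
$$\phi=\arcsin\sqrt{1/H+\delta}-\arcsin\sqrt{1/H}\le\delta\sqrt H=\frac{16\epsilon}{\sqrt H}.$$
Here we used $1/H+\delta\le3/4$, and that the derivative of $\arcsin\sqrt x$ is at most $\sqrt H$ on $[1/H,3/4]$. By Theorem 2.2, the number of queries is $\Omega(\mathsf Q(F)\sqrt AH^{1.5}/\epsilon)$. ∎
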